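\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\modelset{{\mathfrak S_{\mathcal H}}}
\def\odeco{{\mathfrak O}}
\def\secants{{\mathfrak N}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\A{{\mathbf A}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\g{{\mathbf g}}
\def\cA{{\mathcal A}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\inj{{\mathrm{inj}}}
\DeclareMathOperator{\vc}{vec}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Compressive Independent Component Analysis:\\
A Short Proof of the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

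\begin{abstract}
Compressive independent component analysis (ICA) estimates a mixing matrix from a few random measurements of a 4th order cumulant tensor. Its main guarantee, due to Sheehan and Davies, is a restricted isometry property for Gaussian measurements on the ICA model set. In this paper, we give a short proof of that theorem. We write the difference of two model tensors as a weighted sum of tensors that each live on a plane, using the doubly stochastic weights of Hoffman and Wielandt. The Cauchy--Schwarz inequality then bounds the Gaussian width of the normalised secant set, and Gordon's theorem finishes the proof. No covering numbers, differential geometry or algebraic geometry are needed. For $n$ sources, distortion $\delta$ and failure probability $\xi$, a sketch of size $\mathcal O(\delta^{-2}(n^2+\log(1/\xi)))$ suffices, with explicit absolute constants and no condition on the kurtoses.
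\end{abstract}

\section{Introduction}
When a dataset is too large to store or revisit, one can try to learn from a short summary of it. Compressive learning takes this summary, called a sketch, to be a vector of random statistics whose length is set by the complexity of the model. For independent component analysis (ICA) with $n$ sources, the 4th order cumulant tensor of the whitened data has $\mathcal O(n^4)$ entries but depends on only $n(n+1)/2$ parameters. Sheehan and Davies \cite{SD} proposed to keep only $m$ random linear measurements of it. Their main result \cite[Theorem 4.1]{SD} states that Gaussian measurements satisfy a restricted isometry property (RIP) on the ICA model set, with distortion $\delta$ and probability $1-\xi$, once
\begin{equation}\label{eq:SD}
 m\geq \frac{C}{\delta^2}\max\left\{2n(n+1)\log C_5,\ \log\frac{6}{\xi}\right\}.
\end{equation}
Here $C$ is absolute and $C_5$ comes from a covering number estimate.

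The difficulty in this theorem is that the RIP is a relative error bound. It must hold for two model tensors that nearly cancel, and a net of the model set at a fixed scale says nothing about the direction of their difference. In this paper, we account for the cancellation by an exact identity, which applies equally to near and distant pairs.

\subsection{Contributions and Outline}
\begin{itemize}
\item We prove an elementary inequality for the difference of any two orthogonally decomposable symmetric tensors (Lemma \ref{lem:secant}). It replaces all of the secant geometry in \cite{SD}.
\item We deduce the compressive ICA RIP (Theorem \ref{thm:rip}). The only results quoted in the proof are two classical facts about Gaussian processes, neither of which concerns tensors or secants.
\item The proof gives slightly more than \eqref{eq:SD}. One may take $C_5=2$ for every $n$, and the kurtoses may be arbitrary real numbers.
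\end{itemize}
Section \ref{sec:background} fixes notation and states the two classical facts. Section \ref{sec:principles} explains the idea. The proof consists of Section \ref{sec:proof} and Appendix \ref{app}.

\subsection{Related Works}
\subsubsection{The Original Proof}
In \cite{SD}, the general embedding theorem of Puy \textit{et al.} \cite{Puy} reduces the RIP to a covering number bound for the normalised secant set. Following Clarkson \cite{Clarkson}, the secants are split into long and short ones. The long ones are covered through a net of the orthogonal group. The short ones are approximated by tangent vectors, which takes a Taylor estimate, a curvature bound and a lower bound on a Jacobian. The constants in these steps depend on $n$ and on upper and lower bounds for the kurtoses. We keep the reduction to the normalised secant set, with Gordon's theorem as the embedding theorem, and use none of the other steps.

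\subsubsection{Sketching Algebraic Sets}
Zhang and Kileel give sketching bounds for the image of any polynomial map. Their first method \cite{ZK1} covers the image using the Petrovskii--Oleinik--Milnor--Thom theorem. Their second \cite{ZK2} uses norming sets, obtained from B\'ezout's theorem and bounds on Hilbert functions. The ICA secants lie in the image of a map of degree $5$ in $2n(n+1)$ variables, so \cite[Example 2.9]{ZK2} gives an RIP with $m=\mathcal O(\delta^{-2}(n^2\log n+\log(1/\xi)))$. Those results are far more general than ours. By using orthogonality, we avoid both the algebraic geometry and the factor $\log n$.

\subsubsection{Perturbation Bounds and Dipoles}
The squared inner products between two orthonormal bases form a doubly stochastic matrix. Hoffman and Wielandt \cite{HW} used this to compare the spectra of normal matrices, and our identity \eqref{eq:HW} is a tensor version of their calculation. Auddy and Yuan \cite{AY} prove gap-free perturbation bounds for orthogonally decomposable tensors in the spectral norm, by matching the components of one tensor to those of the other. Splitting a secant into differences of two atoms, called dipoles, appears in the work of Gribonval \textit{et al.} \cite{GBKT} on separated mixtures. Our decomposition uses all $n^2$ dipoles with weights, so no matching has to be found.

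\subsubsection{Gaussian Width Methods}
Bounding a Gaussian width through an atomic norm and its dual is standard in compressive sensing; see Chandrasekaran \textit{et al.} \cite{CRPW} for this framework. The bound on the injective norm of a Gaussian tensor in Lemma \ref{lem:inj} is also known, see for example \cite[Appendix D]{DM}. We include its proof for completeness.

\section{Background}\label{sec:background}
\subsection{Cumulant Based ICA}
After whitening, the ICA model is $\mathbf z=\mathbf Q\mathbf s$, where $\mathbf Q\in\R^{n\times n}$ is orthogonal and $\mathbf s$ has independent entries. The 4th order cumulant tensor of $\mathbf z$ equals $\sum_i\lambda_i\bu_i^{\otimes4}$, where $\bu_i$ is the $i$th column of $\mathbf Q$ and $\lambda_i$ is the kurtosis (4th cumulant) of $s_i$. It therefore lies in the set of orthogonally decomposable tensors
\begin{equation}
 \odeco:=\Big\{\sum_{i=1}^n\lambda_i\bu_i^{\otimes4}\ \Big|\ \lambda_1,\dots,\lambda_n\in\R,\ \ \bu_1,\dots,\bu_n\text{ an orthonormal basis of }\R^n\Big\}.
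\end{equation}
The model set $\modelset$ of \cite{SD} is the subset of $\odeco$ on which every $\lambda_i\geq\epsilon_{\mathcal S}$, for a fixed $\epsilon_{\mathcal S}>0$.

We write $\mathfrak C$ for the space of symmetric tensors in $(\R^n)^{\otimes4}$. Tensors carry the Frobenius inner product, for which $\langle\x_1\otimes\dots\otimes\x_4,\y_1\otimes\dots\otimes\y_4\rangle=\prod_k\langle\x_k,\y_k\rangle$. The injective norm of $\cG\in(\R^n)^{\otimes4}$ is
\begin{equation}
 \|\cG\|_\inj:=\max_{\|\x_1\|_2=\dots=\|\x_4\|_2=1}\big|\langle\cG,\x_1\otimes\x_2\otimes\x_3\otimes\x_4\rangle\big|.
\end{equation}
The absolute value may be dropped, since the sign of $\x_1$ is free.

\subsection{Gaussian Processes}
The Gaussian width of a nonempty bounded set $T\subset\R^p$ is $w(T):=\E\sup_{\x\in T}\langle\g,\x\rangle$, where $\g$ is a standard Gaussian vector. We use the following two results.

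\begin{theorem}[Sudakov--Fernique; see {\cite[Theorem 7.2.11]{Vershynin}}]\label{thm:SF}
If two centred Gaussian processes satisfy $\E(X_s-X_t)^2\leq\E(X'_s-X'_t)^2$ for all indices $s,t$, then $\E\sup_tX_t\leq\E\sup_tX'_t$.
\end{theorem}

\begin{theorem}[Gordon \cite{Gordon}; see also {\cite[Theorem 1.3 and its footnote]{ORS}}]\label{thm:Gordon}
Let $T$ be a nonempty subset of the unit sphere of $\R^p$, and let $\mathbf G\in\R^{m\times p}$ have independent standard Gaussian entries. For $t>0$, with probability at least $1-2e^{-t^2/2}$,
\begin{equation}
 \sup_{\x\in T}\big|\,\|\mathbf G\x\|_2-a_m\big|\leq w(T)+t.
\end{equation}
Here $a_m\in[\sqrt m-1,\sqrt m]$ is the expected length of a standard Gaussian vector in $\R^m$.
\end{theorem}

\section{Coupling Principles for Cumulant ICA}\label{sec:principles}
A linear map $\cA:\mathfrak C\to\R^m$ satisfies the RIP with constant $\delta$ on a set if
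\begin{equation}\label{eq:rip}
 (1-\delta)\|\cZ_1-\cZ_2\|_F^2\leq\|\cA(\cZ_1-\cZ_2)\|_2^2\leq(1+\delta)\|\cZ_1-\cZ_2\|_F^2
\end{equation}
holds simultaneously for all $\cZ_1,\cZ_2$ in that set. By Gordon's theorem, it is enough to show that a Gaussian tensor $\cG$ cannot correlate strongly with any difference $\cZ_1-\cZ_2$.

This is easy for a dipole $\lambda\bu^{\otimes4}-\mu\bv^{\otimes4}$. However close its two terms are, it is a $2\times2\times2\times2$ tensor on a plane containing $\bu$ and $\bv$, and so a sum of at most $16$ orthogonal rank one tensors. For a general difference $\sum_i\lambda_i\bu_i^{\otimes4}-\sum_j\mu_j\bv_j^{\otimes4}$, we would like to pair each $\bu_i$ with the $\bv_j$ that cancels it. We do so by pairing $\bu_i$ with \emph{every} $\bv_j$, with weight $\langle\bu_i,\bv_j\rangle^2$. Expanding a square shows that the weighted squared norms of these dipoles add up to at most $2\|\cZ_1-\cZ_2\|_F^2$. The weights add up to $n$, which costs a factor $\sqrt n$, and the injective norm of $\cG$ costs another. The width is thus of order $n$ and the sketch size of order $n^2$.

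\section{Compressive Independent Component Analysis Theory}\label{sec:theory}
The Gaussian sketching operator is
\begin{equation}\label{eq:sketch}
 \cA(\cZ)=\A\vc(\cZ),
\end{equation}
where $\A\in\R^{m\times p}$ has independent centred Gaussian entries of standard deviation $m^{-1/2}$, and $\vc:\mathfrak C\to\R^p$ is linear with $\|\vc(\cZ)\|_2=\|\cZ\|_F$. For instance, $\vc$ may list all $n^4$ entries, or the $\binom{n+3}{4}$ distinct entries scaled by the square roots of their multiplicities. The unscaled list is treated in Section \ref{sec:discussion}.

\begin{theorem}[Compressive ICA RIP]\label{thm:rip}
Let $\delta,\xi\in(0,1)$ and suppose that
\begin{equation}\label{eq:m}
 m\geq\frac{9}{\delta^2}\Big(24n+\sqrt{2\log(2/\xi)}\Big)^2.
\end{equation}
Then, with probability at least $1-\xi$, the operator \eqref{eq:sketch} satisfies \eqref{eq:rip} for all $\cZ_1,\cZ_2\in\odeco$, and in particular for all $\cZ_1,\cZ_2\in\modelset$.
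\end{theorem}

The proof is given in Section \ref{sec:proof}. The right side of \eqref{eq:m} is at most $18\delta^{-2}(576n^2+2\log(2/\xi))$. Hence \eqref{eq:SD} implies \eqref{eq:m} for $C=18\cdot578$ and every $C_5\geq2$. The constant produced in \cite[Appendix A]{SD} is $C_5=24/\epsilon_0$ for a small covering radius $\epsilon_0$, so Theorem \ref{thm:rip} contains \cite[Theorem 4.1]{SD}. The recovery guarantee \cite[Corollary 4.1]{SD} follows by the usual argument \cite{Bourrier}.

\begin{corollary}[Information Preservation]
Suppose that \eqref{eq:rip} holds on $\modelset$. Let $\y=\cA(\cZ^*)+\mathbf e$ with $\cZ^*\in\mathfrak C$, and let $\tilde\cZ$ minimise $\|\y-\cA(\cdot)\|_2$ over $\modelset$. Then, for every $\cZ\in\modelset$,
\begin{equation}
 \|\cZ^*-\tilde\cZ\|_F\leq\|\cZ^*-\cZ\|_F+\frac{2}{\sqrt{1-\delta}}\big(\|\cA(\cZ^*-\cZ)\|_2+\|\mathbf e\|_2\big).
\end{equation}
\end{corollary}
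\begin{proof}
By \eqref{eq:rip} and minimality, $\sqrt{1-\delta}\,\|\cZ-\tilde\cZ\|_F\leq\|\cA(\cZ-\tilde\cZ)\|_2\leq2\|\y-\cA(\cZ)\|_2$. Now apply the triangle inequality.
\end{proof}

Theorem \ref{thm:rip} rests on one estimate for the following set.

\begin{definition}[Normalised Secant Set]
We write
\begin{equation}
 \secants:=\left\{\frac{\cZ_1-\cZ_2}{\|\cZ_1-\cZ_2\|_F}\ \Big|\ \cZ_1,\cZ_2\in\odeco,\ \cZ_1\neq\cZ_2\right\}.
\end{equation}
\end{definition}

\begin{lemma}[Gaussian Width of $\secants$]\label{lem:width}
We have $w(\vc(\secants))\leq16\sqrt2\,n\leq23n$.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rip}}\label{sec:proof}
\begin{proof}
Apply Theorem \ref{thm:Gordon} with $\mathbf G=\sqrt m\,\A$, $T=\vc(\secants)$ and $t=\sqrt{2\log(2/\xi)}$. By Lemma \ref{lem:width} and \eqref{eq:m}, with probability at least $1-\xi$,
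\begin{equation*}
 \sup_{\cY\in\secants}\big|\,\|\cA(\cY)\|_2-1\big|\leq\frac{23n+t+1}{\sqrt m}\leq\frac\delta3.
\end{equation*}
Since $(1-\delta/3)^2\geq1-\delta$ and $(1+\delta/3)^2\leq1+\delta$, homogeneity gives \eqref{eq:rip}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
The choice of vectorisation affects only the constant. Let $L:\mathfrak C\to\R^p$ be linear with $\kappa^{-1}\|\cZ\|_F\leq\|L\cZ\|_2\leq\|\cZ\|_F$. Listing the distinct entries without scaling gives $\kappa=\sqrt{24}$. Since $\secants=-\secants$, the set $\{L\cY/\|L\cY\|_2\mid\cY\in\secants\}$ has width at most $\kappa\,w(L\secants)$, and $w(L\secants)\leq w(\vc(\secants))$ by Theorem \ref{thm:SF}. So Theorem \ref{thm:rip} holds for $\cZ\mapsto\A L\cZ$ and the norm $\|L\cdot\|_2$, with $24\kappa n$ in place of $24n$.

Lemma \ref{lem:width} does not involve the sketching operator, so it can be combined with any embedding theorem stated in terms of Gaussian width. One example is \cite[Theorem 3.3]{ORS}, which covers randomised Hadamard transforms with independently sampled rows, at the cost of logarithmic factors.

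\section{Conclusion}
We have proved the compressive ICA RIP of Sheehan and Davies by coupling the two orthonormal bases that define a secant. The coupling treats all secants alike, which is why no bounds on the kurtoses are needed and the constants are absolute. We have not optimised these constants, and they are far above the threshold $m\approx2n(n+1)$ at which recovery succeeds in the experiments of \cite{SD}. Our argument does not locate that threshold, nor does it address the convergence of the recovery algorithms.

\appendix
\section{Proof of Lemma \ref{lem:width}}\label{app}
We first bound the correlation of a secant with an arbitrary tensor, and then take that tensor to be Gaussian.

\begin{lemma}[Secant Inequality]\label{lem:secant}
For all $\cZ_1,\cZ_2\in\odeco$ and $\cG\in(\R^n)^{\otimes4}$,
\begin{equation}
 |\langle\cG,\cZ_1-\cZ_2\rangle|\leq4\sqrt{2n}\,\|\cG\|_\inj\,\|\cZ_1-\cZ_2\|_F.
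\end{equation}
\end{lemma}
\begin{proof}
Write $\cZ_1=\sum_i\lambda_i\bu_i^{\otimes4}$ and $\cZ_2=\sum_j\mu_j\bv_j^{\otimes4}$ with orthonormal bases $(\bu_i)$ and $(\bv_j)$. Set
\begin{equation*}
 \cY=\cZ_1-\cZ_2,\qquad b_{ij}=\langle\bu_i,\bv_j\rangle^2,\qquad \cD_{ij}=\lambda_i\bu_i^{\otimes4}-\mu_j\bv_j^{\otimes4}.
\end{equation*}
By Parseval's identity, every row and column of $(b_{ij})$ sums to $1$. Therefore $\cY=\sum_{i,j}b_{ij}\cD_{ij}$ and
\begin{equation}\label{eq:HW}
 \|\cY\|_F^2=\sum_i\lambda_i^2+\sum_j\mu_j^2-2\sum_{i,j}\lambda_i\mu_jb_{ij}^2
 =\sum_{i,j}b_{ij}\big(\lambda_i^2+\mu_j^2-2\lambda_i\mu_jb_{ij}\big).
\end{equation}
Moreover,
\begin{equation*}
 \|\cD_{ij}\|_F^2=\lambda_i^2+\mu_j^2-2\lambda_i\mu_jb_{ij}^2\leq2\big(\lambda_i^2+\mu_j^2-2\lambda_i\mu_jb_{ij}\big).
\end{equation*}
Indeed, the right side minus the left is $\lambda_i^2+\mu_j^2-2\lambda_i\mu_j\,b_{ij}(2-b_{ij})$, which is nonnegative because $0\leq b_{ij}(2-b_{ij})\leq1$. With \eqref{eq:HW}, this gives
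\begin{equation}\label{eq:energy}
 \sum_{i,j}b_{ij}\|\cD_{ij}\|_F^2\leq2\|\cY\|_F^2.
\end{equation}

Next, $\cD_{ij}$ lies in $V^{\otimes4}$, where $V=\operatorname{span}(\bu_i,\bv_j)$ has dimension at most $2$. An orthonormal basis of $V$ yields an orthonormal basis of $V^{\otimes4}$ made of at most $16$ rank one tensors. Each has inner product at most $\|\cG\|_\inj$ with $\cG$ in absolute value. The projection of $\cG$ onto $V^{\otimes4}$ thus has Frobenius norm at most $4\|\cG\|_\inj$, and so $|\langle\cG,\cD_{ij}\rangle|\leq4\|\cG\|_\inj\|\cD_{ij}\|_F$.

Finally, the Cauchy--Schwarz inequality, $\sum_{i,j}b_{ij}=n$ and \eqref{eq:energy} give
\begin{equation*}
 |\langle\cG,\cY\rangle|\leq4\|\cG\|_\inj\sum_{i,j}b_{ij}\|\cD_{ij}\|_F\leq4\|\cG\|_\inj\sqrt n\,\sqrt2\,\|\cY\|_F.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Injective Norm of a Gaussian Tensor]\label{lem:inj}
If $\cG\in(\R^n)^{\otimes4}$ has independent standard Gaussian entries, then $\E\|\cG\|_\inj\leq4\sqrt n$.
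\end{lemma}
\begin{proof}
Let $\g_1,\dots,\g_4$ be independent standard Gaussian vectors in $\R^n$. For a quadruple $x=(\x_1,\dots,\x_4)$ of unit vectors, put $X_x=\langle\cG,\x_1\otimes\dots\otimes\x_4\rangle$ and $X'_x=\sum_k\langle\g_k,\x_k\rangle$. Given a second quadruple $y$, let $c_k=\langle\x_k,\y_k\rangle$. For $a,b\in[-1,1]$ we have $1-ab\leq(1-a)+(1-b)$, since $(1-a)(1-b)\geq0$. Using this three times,
\begin{equation*}
 \E(X_x-X_y)^2=2(1-c_1c_2c_3c_4)\leq2\sum_{k=1}^4(1-c_k)=\E(X'_x-X'_y)^2.
\end{equation*}
Theorem \ref{thm:SF} now gives $\E\|\cG\|_\inj\leq\sum_k\E\|\g_k\|_2\leq4\sqrt n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Let $\cG$ be as in Lemma \ref{lem:inj}. Since $\vc$ is an isometry, the centred Gaussian processes $\langle\g,\vc(\cY)\rangle$ and $\langle\cG,\cY\rangle$, indexed by $\cY\in\secants$, have the same covariance. By Lemmas \ref{lem:secant} and \ref{lem:inj},
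\begin{equation*}
 w(\vc(\secants))=\E\sup_{\cY\in\secants}\langle\cG,\cY\rangle\leq4\sqrt{2n}\;\E\|\cG\|_\inj\leq16\sqrt2\,n.\qedhere
\end{equation*}
\end{proof}

\end{document}
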